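# A completeness theorem for higher-order statements in a classical impredicative hierarchy with level variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universe levels with variables are usually understood through their valuations. Yet a statement can be provable at every valuation and have no polymorphic proof. We determine which statements of higher-order logic, with quantifiers over universes, have one. The setting is the calculus of constructions with an impredicative hierarchy, classical axioms including well-ordering and definition by cases, and no inductive types. For any algebra of levels satisfying three basic laws, cumulative or not, these statements are exactly those proved by a Zermelo set theory with a family of ranks indexed by the levels. For the imax-successor algebra, a statement is provable if and only if a finite, computable set of monomorphic statements is. It follows that the sublevels of Géran's canonical form can be eliminated from proofs of such statements. In contrast, under mild conditions, a level comparison that misses a valid inequality loses a theorem.

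## 1 Introduction

To move a library between proof assistants, we need to know what its theorems assert. This is unclear for universe-polymorphic theorems, because systems disagree on the syntax of levels, on their comparison, and on cumulativity.

Géran [8, 9] solved the comparison problem for the impredicative hierarchy by giving a canonical form for levels, which he encoded in Dedukti. This raises two logical questions. His canonical forms use *sublevels*, which can denote universes that no level denotes, and he observes that this obstructs a back translation. Do these universes prove new theorems? Conversely, does an incomplete comparison of levels lose theorems, or does it only reject some proofs?

Both are cases of a single question: which polymorphic statements are provable? We first fix the setting in which we answer it.

#### Level structures

**Definition 1 (Level structure).** A level structure $\mathbb L$ is a set with an element $0$, operations $s$ and $\mathrm{imax}$, and a preorder $\preccurlyeq$, such that
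$$\mathrm{imax}(u,0)=0,\qquad \mathrm{imax}(u,u)=u,\qquad \mathrm{imax}(u,s(u))=s(u).$$
We write $1$ for $s(0)$ and $u+k$ for $s^k(u)$.

We have three examples in mind.

- The structure $\mathbb N$, where $\mathrm{imax}(i,j)=\max(i,j)$ for $j>0$.
- The structure $\mathcal L$ of terms built from variables, $0$, $s$, $\max$ and $\mathrm{imax}$. A term is identified with the function it defines on *valuations*, the maps from variables to $\mathbb N$.
- The structure $\overline{\mathcal L}$ generated by the finite maxima of sublevels. The sublevels are $\mathcal A(E,x,k)$ with $x\in E$, and $\mathcal B(E,k)$ with $k>0$. They vanish when a variable of the finite set $E$ does, and otherwise equal $x+k$ and $k$ respectively.

Every level is a maximum of sublevels, but $\mathcal B(\{x\},1)$ is not a level [8], so $\mathcal L\subsetneq\overline{\mathcal L}$. Each example has a *non-cumulative* version, where $\preccurlyeq$ is equality, and a *cumulative* one, where it is the pointwise order $\le$.

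#### The calculus and its axioms

**Definition 2.** $\mathrm{CC}(\mathbb L)$ is the pure type system with sorts $\mathrm{Type}_u$, axioms $\mathrm{Type}_u:\mathrm{Type}_{s(u)}$ and rules $(\mathrm{Type}_u,\mathrm{Type}_v,\mathrm{Type}_{\mathrm{imax}(u,v)})$. Conversion is a typed judgment $\Gamma\vdash M=N:A$, generated by $\beta$ and the equivalence and congruence rules, as in [18]. When $u\preccurlyeq v$, a judgment at type $\mathrm{Type}_u$ also holds at type $\mathrm{Type}_v$.

Without cumulativity, typed and untyped conversion give the same typing judgments [2, 18]. We write $\mathrm{Prop}$ for $\mathrm{Type}_0$, and $\mathrm{CC}^\infty$ for the non-cumulative $\mathrm{CC}(\mathbb N)$. Prenex polymorphic definitions can be unfolded, so we omit them.

Connectives and equality have their impredicative definitions, and $\mathcal P(A)$ is $A\to\mathrm{Prop}$. Injections and bijections are given by their graphs. We write $A\hookrightarrow B$ if $A$ injects into $B$.

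**Definition 3 (Classical axioms).** We assume the following, at all levels.

- **(C1)** Excluded middle, proof irrelevance, and propositional and functional extensionality.
- **(C2)** Every type of $\mathrm{Type}_u$ can be well-ordered.
- **(C3)** $\mathrm{Type}_u$ contains an inhabited type. The extension of any predicate on a type of $\mathrm{Type}_u$ is in bijection with a type of $\mathrm{Type}_u$.
- **(C4)** A constant $\mathrm{if}_u:\Pi A{:}\mathrm{Type}_u.\ \mathrm{Prop}\to A\to A\to A$, such that $\mathrm{if}_u\,A\,p\,a\,b$ equals $a$ if $p$ holds and $b$ otherwise.

Optionally, we add a *choice operator* $\varepsilon_u:\Pi A{:}\mathrm{Type}_u.\ A\to\mathcal P(A)\to A$, such that $\varepsilon_u\,A\,a\,p$ satisfies $p$ whenever something does. A proposition is *provable* if it is inhabited in a finite context of these axioms.

Every result below has two versions, one without $\varepsilon$ and one with it, and we prove both.

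#### Statements

**Definition 4 (Statement).** Simple types and formulas are given by
$$\tau ::= X\mid \tau_1\to\dots\to\tau_m\to\mathrm{Prop}\qquad(m\ge0),$$
$$\varphi ::= a=b\mid r\,a_1\dots a_m\mid\bot\mid\varphi\to\varphi\mid\forall a{:}\tau.\,\varphi\mid\forall X{:}\mathrm{Type}_u.\,\varphi,$$
where $a,b,r,a_i$ are variables of matching simple types. A *statement* is a closed formula. For a map $\nu$ defined on its levels, $\varphi^\nu$ is obtained by replacing each $u$ with $\nu(u)$.

A statement is a proposition whatever its levels are. This language covers the usual assertions about groups, modules or spaces with carriers in given universes. It has no predicates on universes, and hence no equality of types.

**Example 5.** Let $u\lesssim v$ be the statement $\forall X{:}\mathrm{Type}_u.\,\exists Y{:}\mathrm{Type}_v.\,X\hookrightarrow Y$. Then
$$s(x)\lesssim s(y)\ \to\ s(\max(x,y))\lesssim s(y)$$
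is provable at every valuation, since either its conclusion is trivial or its premise is refutable. We will see that it has no polymorphic proof.

#### Related work

Werner [19], Aczel [1] and Carneiro [7] relate concrete hierarchies of universes to set theories with inaccessible cardinals. Bresolin and Mamino [5] compare the arithmetical theorems of Lean with those of such a set theory. These results do not separate a polymorphic theorem from the collection of its instances.

The gap of Example 5 is known in practice: Mathlib's documentation warns that a maximum of two universes may exceed both [13]. Hierarchies indexed by semilattices and partial orders are studied in [3, 10]. Blanqui and Vaishnav [4] use Géran's canonical form to encode Lean in Dedukti. They prove soundness and leave conservativity unproved. We know of no earlier characterization of polymorphic provability.

We borrow several tools. Sets are represented by pointed graphs, following Miquel [15], and ranks are defined as by Scott [17] and Button [6]. Our treatment of proofs in the model comes from [12, 16]. Avoiding inaccessible cardinals by restricting the allowed families goes back to Melliès and Werner [14], and our restriction resembles Howard's majorizability [11]. Completeness requires in addition that the sizes of all the universes can be prescribed.

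#### Contribution and outline

The idea is to let a valuation respect $s$ and $\mathrm{imax}$ only up to an inequality. Section 2 introduces these *weak valuations* and a matching set theory. Section 3 interprets the set theory in the calculus, and Section 4 builds models of the calculus on prescribed ranks. Section 5 proves the completeness theorem (Theorem 18).

Section 6 computes the weak valuations of $\mathcal L$ and $\overline{\mathcal L}$. This reduces each polymorphic statement to finitely many monomorphic ones (Theorem 21), and answers the two opening questions for statements, under the classical axioms.

## 2 Weak valuations and families of ranks

### 2.1 Weak valuations

**Definition 6.** Let $F\subseteq\mathbb L$ contain $0$. A map $\nu:F\to\mathbb N$ is a *weak valuation* if the following hold whenever the levels involved are in $F$:
$$\nu(0)=0,\qquad \nu(u)<\nu(s(u)),\qquad \mathrm{imax}(\nu(u),\nu(v))\le\nu(\mathrm{imax}(u,v)),$$
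$$u\preccurlyeq v\implies\nu(u)\le\nu(v).$$

**Proposition 7.** A weak valuation defined on all the levels of a derivation in $\mathrm{CC}(\mathbb L)$ turns it into a derivation in the cumulative $\mathrm{CC}(\mathbb N)$, and maps axioms to axioms.

*Proof.* Replace each $u$ by $\nu(u)$. The rules for sorts and products yield a level at most as large as the required one, so we insert a cumulativity step. The other rules are preserved. An axiom mentions only $\mathrm{Prop}$ and the universes that index it. ∎

### 2.2 A set theory with levels

A *rank* is a stage $V_\alpha$ of the cumulative hierarchy. We use the following first-order definition. Let $\mathrm{pot}(h)=\{x:\exists c\in h,\ x\subseteq c\}$. A set $h$ is a *history* if $x=\mathrm{pot}(x\cap h)$ for all $x\in h$, and a rank is a set $\mathrm{pot}(h)$ with $h$ a history.

Extensionality and separation prove that ranks are transitive, contain all subsets of their members, and are well-ordered by $\in$. They also prove that each rank is $\mathrm{pot}$ of the set of smaller ranks [6]. Hence, if a set $h$ is an initial segment of the ranks, $\mathrm{pot}(h)$ is a rank whenever it exists.

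The theory $\mathrm{ZR}$ consists of extensionality, separation, "every set belongs to a rank" and "every set can be well-ordered". Pairing, union and power set follow.

A *limit* rank is a nonempty rank closed under power set. It is *regular* if it contains the range of every function from one of its members into it. In ZFC, the regular ranks are $V_\omega$ and the $V_\kappa$ with $\kappa$ inaccessible. The *trivial* rank is $V_2=\{\emptyset,\{\emptyset\}\}$.

**Definition 8.** $\mathrm{ZR}(\mathbb L)$ extends $\mathrm{ZR}$ with constants $W_u$, for $u\in\mathbb L$, and these axioms.

1. Each $W_u$ is the trivial rank or a limit rank, and $W_0$ is trivial.
2. $W_u\in W_{s(u)}$.
3. If $W_v$ is a limit rank, then $W_u\cup W_v\subseteq W_{\mathrm{imax}(u,v)}$.
4. $W_u\subseteq W_v$, for $u\preccurlyeq v$.

In the version with $\varepsilon$, every limit $W_u$ is also required to be regular.

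The *set reading* $\varphi^\in$ of a statement interprets $\forall X{:}\mathrm{Type}_u$ as $\forall X\in W_u$, and $\tau_1\to\dots\to\tau_m\to\mathrm{Prop}$ as the power set of a product.

## 3 Sets in the calculus

In this section we reason inside $\mathrm{CC}(\mathbb L)$. Cartesian products are encoded by singleton relations. By (C2), any two types are comparable for $\hookrightarrow$.

We say that $u$ is *proper* if $\mathrm{Type}_u$ contains a type with two distinct elements. This is a proposition of the calculus, so we may argue by cases on it.

**Proposition 9.** The following are provable.

1. If $v$ is proper, every type of $\mathrm{Type}_u$ or $\mathrm{Type}_v$ injects into a type of $\mathrm{Type}_{\mathrm{imax}(u,v)}$.
2. If $u$ is proper, then up to bijection $\mathrm{Type}_u$ is closed under subsets, $\mathcal P$ and products.
3. The level $s(u)$ is proper, and there is an inhabited $\Omega_u:\mathrm{Type}_{s(u)}$ into which every type of $\mathrm{Type}_u$ injects.

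*Proof.* (1) Let $B:\mathrm{Type}_v$ have distinct elements $b_0,b_1$. For $A:\mathrm{Type}_u$, the map $p\mapsto\lambda a.\,\mathrm{if}_v\,B\,(p\,a)\,b_1\,b_0$ gives $A\hookrightarrow\mathcal P(A)\hookrightarrow(A\to B)$. For $B':\mathrm{Type}_v$ and an inhabited $A:\mathrm{Type}_u$, constant functions give $B'\hookrightarrow(A\to B')$.

(2) Subsets are given by (C3). For $\mathcal P$, use the injection above with $v=u$. A product injects into $\mathcal P(\mathcal P(A))$, where $A$ is the larger factor.

(3) By (C3), $\mathrm{Type}_u$ has two distinct elements, an empty type and an inhabited one. So $s(u)$ is proper, and by (C4) these elements can serve as truth values. Let
$$\Omega_u=\Pi Y{:}\mathrm{Type}_u.\ (Y\to Y\to\mathrm{Type}_u)\to Y\to\mathrm{Type}_u.$$
It has level $s(u)$ by Definition 1, and it is inhabited by a constant function. Given $X:\mathrm{Type}_u$, fix a well-order $<$ on it. Send $a:X$ to the element of $\Omega_u$ that tests whether $(Y,r,y)$ is isomorphic to $(X,<,a)$. Well-orders are rigid, so this map is injective. ∎

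The next proposition is proved in Appendix A.

**Proposition 10.** If $w$ is proper, there is an interpretation of $\mathrm{ZR}$ with the following properties. Separation holds for all predicates of the calculus that respect equality of sets. For each $A:\mathrm{Type}_w$ there is a rank $r$ with $A\hookrightarrow r\hookrightarrow A'$, where $A'$ is built from $A$ by products and $\mathcal P$.

**Proposition 11.** If $\mathrm{ZR}(\mathbb L)\vdash\varphi^\in$, then $\varphi$ is provable in $\mathrm{CC}(\mathbb L)$.

*Proof.* Let $u_1,\dots,u_m$ be the levels occurring in the set-theoretic proof. The type $C=\Omega_{u_1}\to\dots\to\Omega_{u_m}\to\mathrm{Prop}$ has a proper level $w$, and every type of every $\mathrm{Type}_{u_i}$ injects into it. We use the interpretation of Proposition 10 for $w$.

Let $u$ be one of the $u_i$. If $u$ is not proper, let $W_u$ be trivial. Otherwise, let $h_u$ consist of the ranks that inject into a type of $\mathrm{Type}_u$. Since $C$ injects into a rank, Cantor's theorem shows that $h_u$ is a set. It is a nonempty initial segment closed under power set, so $W_u=\mathrm{pot}(h_u)$ is a limit rank. By (C3) and Propositions 9(2) and 10, in both cases:

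$(*)$ *The members of $W_u$ and the types of $\mathrm{Type}_u$ are the same up to bijection.*

Axiom 1 follows from proof irrelevance. If every type of $\mathrm{Type}_u$ injects into a type of $\mathrm{Type}_v$, then $W_u\subseteq W_v$. Thus Proposition 9(1) gives axiom 3, and cumulativity gives axiom 4.

If axiom 2 failed, we would have $W_{s(u)}\subseteq W_u$. Then $u$ would be proper, and $\Omega_u$ would be in bijection with a type of $\mathrm{Type}_u$. This gives $\mathcal P(\Omega_u)\hookrightarrow\Omega_u$, which is impossible.

With $\varepsilon$, we must also check regularity. Let $u$ be proper and let $g$ map a member of $W_u$, identified with some $A:\mathrm{Type}_u$, into $W_u$. Let $r_a$ be the least rank including $g(a)$. Using $\varepsilon$, choose a family $Y:A\to\mathrm{Type}_u$, and then injections $i_a$ of $r_a$ into $Y\,a$. Let $B:\mathrm{Type}_u$ have two distinct elements. The rank $r=\bigcup_a r_a$ injects into the type $\Pi a{:}A.\,Y\,a\to B$ of $\mathrm{Type}_u$: send $c$ to the function testing whether $c\in r_a$ and $i_a(c)=y$. Hence $r\in W_u$. The range of $g$ is a subset of $\mathcal P(r)$, so it belongs to $W_u$.

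The interpretation of $\varphi^\in$ is therefore provable. Bijections between type variables and sets extend to all simple types, by (C1) and separation. An induction on formulas, using $(*)$ for the type quantifiers, shows that this interpretation is equivalent to $\varphi$. ∎

## 4 Models with prescribed ranks

We now work in $\mathrm{ZR}$. Fix limit ranks $R_1\in\dots\in R_n$ and let $R_0$ be trivial. We want a model of the cumulative $\mathrm{CC}(\mathbb N)$, restricted to levels below $n$, in which the types of $\mathrm{Type}_k$ are the members of $R_k$ up to bijection. We treat the version without $\varepsilon$ first.

**Example 12.** If $R_k=V_{\omega+\omega}$, the family $i\mapsto V_{\omega+i}$ has its index set and its members in $R_k$, but not its product. Such families must be left out of the model.

### 4.1 Bounded sets

Let $\bullet=\emptyset$, and let $\mathrm{at}(x)$, $\mathrm{fn}(f)$ and $\mathrm{ty}(X)$ be ordered pairs with three distinct tags. For a set $X$, let
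$$X^+=X\cup\{\mathrm{ty}(Y):Y\subseteq X\}\cup\{\mathrm{fn}(f):f\text{ a partial function from }X\text{ to }X\}.$$
Put $D_0=\{\bullet\}$. For $1\le k\le n$ and $r\in R_k$, define the *stages*
$$D_k^0(r)=D_{k-1}\cup\{\mathrm{at}(x):x\in r\},\qquad D_k^{m+1}(r)=D_k^m(r)^+,$$
and let $D_k$ be their union over all $m$ and $r$. The members of $D_n$ are the *values*. A set is *$k$-small* if it is included in some $D_k^m(r)$.

The *components* of $\mathrm{ty}(Y)$ are the members of $Y$. Those of $\mathrm{fn}(f)$ are the arguments and results of $f$. By induction, each $D_k^m(r)$ belongs to $R_k$ and is closed under components. This gives the following facts.

- The $k$-small sets belong to $R_k$, and are closed under subsets, finite unions and $X\mapsto X^+$.
- We have $\mathrm{ty}(X)\in D_k$ if and only if $X$ is $k$-small.
- The components of the members of a $k$-small set form a $k$-small set.
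- For $k<n$, the set $D_k$ is $(k+1)$-small.

A set $S$ of values is *$k$-tight* if $S\cap D_j$ is $j$-small for all $j\ge k$. Let $\mathrm{dom}\,S$ be the union of the domains of the $f$ with $\mathrm{fn}(f)\in S$, and let
$$S\cdot T=\{f(a):\mathrm{fn}(f)\in S,\ a\in T\cap\mathrm{dom}\,f\}.$$

**Definition 13 (Bounded set).** A $k$-small set is *$k$-bounded*. Any other set $S$ of values is $k$-bounded if it is $k$-tight and $S\cdot T$ is $j$-bounded for all $j\ge k$ and all $j$-bounded $T\subseteq\mathrm{dom}\,S$. A value $a$ is *tame* if $\{a\}$ is $1$-bounded.

Appendix B shows that this recursion is well-founded, and proves the next two results.

**Lemma 14.** The $k$-bounded sets are closed under subsets and finite unions, and are $j$-bounded for $j\ge k$. A set $S$ is $k$-bounded if and only if it is $k$-tight and $S\cdot T$ is $j$-bounded for all $j\ge k$ and all $j$-bounded $T$.

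Singletons are $1$-tight, so every value not of the form $\mathrm{fn}(f)$ is tame.

### 4.2 The interpretation

Let $U_0=\{\mathrm{ty}(\emptyset),\mathrm{ty}(\{\bullet\})\}$. For $k>0$, let $U_k$ consist of the $\mathrm{ty}(X)$ with $X$ a $k$-small set of tame values.

Let $\mathrm{lam}(f)$ be $\bullet$ if every result of $f$ is $\bullet$, and $\mathrm{fn}(f)$ otherwise. Let $\mathrm{app}(\bullet,a)=\bullet$ and $\mathrm{app}(\mathrm{fn}(f),a)=f(a)$. Then $\mathrm{app}(\mathrm{lam}(f),a)=f(a)$ on the domain of $f$.

The interpretation is a partial map into $D_n$. When $[\![A]\!]\rho=\mathrm{ty}(X)$ and $[\![B]\!](\rho,a)=\mathrm{ty}(Y_a)$ for $a\in X$, its clauses are
$$[\![x]\!]\rho=\rho(x),\qquad[\![\mathrm{Type}_k]\!]\rho=\mathrm{ty}(U_k),\qquad[\![M\,N]\!]\rho=\mathrm{app}([\![M]\!]\rho,[\![N]\!]\rho),$$
$$[\![\lambda x{:}A.M]\!]\rho=\mathrm{lam}\big(a\in X\mapsto[\![M]\!](\rho,a)\big),$$
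$$[\![\Pi x{:}A.B]\!]\rho=\mathrm{ty}\Big(\Big\{\mathrm{lam}(f): f\in\prod_{a\in X}Y_a,\ \mathrm{lam}(f)\text{ tame}\Big\}\Big).$$
By induction on $M$, $[\![M[N/x]]\!]\rho$ agrees with $[\![M]\!](\rho,[\![N]\!]\rho)$ whenever $[\![N]\!]\rho$ is defined.

An *environment* of $\Gamma$ assigns to each $(x:A)\in\Gamma$ a tame member of the set $X$ with $[\![A]\!]\rho=\mathrm{ty}(X)$. A set of environments is $k$-bounded if each of its projections is. A map from environments to values is *good* if it is total and sends $k$-bounded sets to $k$-bounded sets, for every $k$.

**Proposition 15 (Soundness).** Suppose $\Gamma\vdash M:A$ is derivable with levels below $n$. Then $[\![M]\!]$ is good, and for each environment $\rho$ we have $[\![A]\!]\rho=\mathrm{ty}(X)$ with $[\![M]\!]\rho\in X$. For $\Gamma\vdash M=N:A$, the same holds and $[\![M]\!]=[\![N]\!]$.

**Remark 16.** When the $R_k$ are regular, we use the standard model instead. Take $D_k$ to be the least subset of $R_k$ containing $\bullet$ and the atoms of $R_k$, and closed under $\mathrm{fn}$ and $\mathrm{ty}$ within $R_k$. Call a subset of $D_k$ $k$-small if it belongs to $R_k$. Call a set of values $k$-bounded if it is in bijection with a member of $R_k$.

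The four facts on small sets still hold, and by regularity a $k$-bounded subset of $D_k$ is $k$-small. All values are now tame and all total maps are good. So the proof of Proposition 15 applies, with the verifications of goodness omitted.

**Proposition 17.** Let a statement $\psi$ be provable in the cumulative $\mathrm{CC}(\mathbb N)$ with levels below $n$. Then $\mathrm{ZR}$ proves that $\psi^\in$ holds with $W_k=R_k$, for all limit ranks $R_1\in\dots\in R_n$. With $\varepsilon$, the ranks are assumed regular.

*Proof.* We first show that predicate types contain all relations. This is clear in the model of Remark 16. In the other model, let $X$ and $Z$ be $n$-small, with $Z$ $1$-bounded, and let $Q=\{\mathrm{lam}(f):f\text{ a function from }X\text{ to }Z\}$. We have $Q\cdot T\subseteq Z$. If $Q\cap D_j$ contains some $\mathrm{fn}(f)$, then $X$ is $j$-small and
$$Q\cap D_j\subseteq(\{\bullet\}\cup X\cup(Z\cap D_j))^+.$$
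So $Q$ is $1$-bounded and all its members are tame. Starting from $Z=U_0$ and iterating proves the claim.

Consequently, equality and the connectives have their standard meaning, and (C1), (C2) and (C3) hold.

For (C4), consider the map sending an environment $(A,p,a,b)$ to $a$ or $b$ according to $p$. It is good because bounded sets are closed under finite unions. The abstraction case of Proposition 15 uses only the typing and goodness of the body, so four abstractions give a value for $\mathrm{if}_k$. In the model of Remark 16, a well-order of $D_n$ gives a value for $\varepsilon_k$.

Thus $\psi$ is true in the model. If $\mathrm{ty}(X)\in U_k$, then $X\in R_k$. Conversely, for $k>0$, each $r\in R_k$ is in bijection with the $k$-small set $\{\mathrm{at}(x):x\in r\}$, and the case $k=0$ is immediate. Statements are invariant under bijections, so $\psi^\in$ holds. ∎

## 5 The completeness theorem

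**Theorem 18 (Completeness).** Let $\mathbb L$ be a level structure and $\varphi$ a statement. With the classical axioms, and either without or with $\varepsilon$ throughout, the following are equivalent.

1. $\varphi$ is provable in $\mathrm{CC}(\mathbb L)$.
2. $\mathrm{ZR}(\mathbb L)$ proves $\varphi^\in$.
3. There is a finite $F\subseteq\mathbb L$, containing $0$ and the levels of $\varphi$, such that $\varphi^\nu$ is provable in $\mathrm{CC}^\infty$ for every weak valuation $\nu$ on $F$.

*Proof.* We use the following construction in $\mathrm{ZR}(\mathbb L)$. Given a finite $F\ni0$, list the distinct $W_u$, for $u\in F$, as $R_0\in\dots\in R_m$. Define $\iota_F(u)$ by $W_u=R_{\iota_F(u)}$. Take $w\in F$ with $W_w=R_m$ and put $R_{m+k}=W_{w+k}$.

By Definition 8, $\iota_F$ is a weak valuation and the $R_k$ satisfy the axioms of $\mathrm{ZR}(\mathbb N)$. There are finitely many possibilities for $\iota_F$, so a proof in $\mathrm{ZR}(\mathbb L)$ may treat them one by one.

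(1)⇒(2). Let $F$ contain $0$ and the levels of a derivation of $\varphi$. In each case, Proposition 7 gives a cumulative derivation of $\varphi^{\iota_F}$ with levels at most $m$. Proposition 17, applied to $R_1,\dots,R_{m+1}$, gives $\varphi^\in$.

(2)⇒(1) is Proposition 11. So (1) and (2) are equivalent for every level structure, in particular for the non-cumulative $\mathbb N$.

(2)⇒(3). Let $F$ contain $0$ and the levels of a proof of $\varphi^\in$. For a weak valuation $\nu$ on $F$, replacing $W_u$ by $W_{\nu(u)}$ turns the axioms used into theorems of $\mathrm{ZR}(\mathbb N)$. Hence $\mathrm{ZR}(\mathbb N)\vdash(\varphi^\nu)^\in$, and $\varphi^\nu$ is provable in $\mathrm{CC}^\infty$.

(3)⇒(2). In each case, $\mathrm{ZR}(\mathbb N)$ proves $(\varphi^{\iota_F})^\in$. Applied to the $R_k$, this proof gives $\varphi^\in$. ∎

The choice operator changes the monomorphic theorems, but the reduction in (3) has the same form with or without it.

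## 6 The imax-successor algebra

Theorem 18 does not say how large $F$ must be, and a proof may pass through levels absent from its conclusion. We now remove this dependence. In Sections 6.1 and 6.2, $\mathbb L$ is $\mathcal L$ or $\overline{\mathcal L}$, cumulative or not.

### 6.1 Admissible maps

Let $\mathrm{supp}(u)$ be the set of valuations at which $u$ is positive, and let $\mathbf 1$ send every variable to $1$. Every $u\ne0$ is positive at $\mathbf 1$, since this holds for sublevels and is preserved by $\max$, $s$ and $\mathrm{imax}$.

We write $v\sqsubseteq w$ if $v\le w$ and, in the non-cumulative case, also $\mathrm{supp}(v)=\mathrm{supp}(w)$.

Let $P$ be a finite set of nonzero levels, listed in a fixed order, and let $w\neq0$. The *region* $Z_P(w)$ is computed as follows. Start with $Z=\mathrm{supp}(w)$. While some unused $v\in P$ satisfies $v\le w$ on $Z$, use the first one to replace $Z$ by $Z\cap\mathrm{supp}(v)$. The result contains $\mathbf 1$, and
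$$v\in P\ \text{ and }\ v\le w\text{ on }Z_P(w)\quad\implies\quad Z_P(w)\subseteq\mathrm{supp}(v).\tag{Z}$$

**Definition 19.** Let $F$ be finite and contain $0$ and $1$. Let $f:F\to\mathbb N$ and $P=\{v\in F:f(v)>0\}$. The map $f$ is *admissible* if

1. $0\notin P$ and $1\in P$;
2. $v\in P$, $w\in F$ and $v\sqsubseteq w$ imply $w\in P$;
3. for $u\in F$, $w\in P$ and $k\in\mathbb N$, if $u+k\le w$ on $Z_P(w)$ then $f(u)+k\le f(w)$.

Admissibility is decidable. Only $k\le w(\mathbf 1)$ matters. Moreover, once $v_1,\dots,v_m$ have been used in this order, $t\le w$ holds on $Z$ exactly when
$$\mathrm{imax}(\mathrm{imax}(\cdots\mathrm{imax}(t,v_m)\cdots,v_1),w)=w,$$
and the canonical form of [8, 9] decides this equation.

**Proposition 20.** A map $f:F\to\mathbb N$ extends to a weak valuation on $\mathbb L$ if and only if it is admissible.

*Proof.* Let $\nu$ be an extension. Condition 1 is clear. Condition 2 follows from monotonicity in the cumulative case, and from $w=\mathrm{imax}(w,v)$ in the other.

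For condition 3, fix $w\in P$. We show, for each successive $Z$, that $t\le w$ on $Z$ implies $\nu(t)\le\nu(w)$. For $Z=\mathrm{supp}(w)$, this follows from $\mathrm{imax}(t,w)=w$. Suppose now that $v\in P$, that $v\le w$ on $Z$, and that $t\le w$ on $Z\cap\mathrm{supp}(v)$. Then $\mathrm{imax}(t,v)\le w$ on $Z$, so
$$\nu(t)\le\nu(\mathrm{imax}(t,v))\le\nu(w).$$
Taking $t=u+k$ gives condition 3.

Conversely, let $f$ be admissible and write $Z(w)$ for $Z_P(w)$. Let $N$ be the set of $w\in\mathbb L$ with $v\sqsubseteq w$ for some $v\in P$. It contains every successor, it does not contain $0$, and $N\cap F=P$. Put $\nu(w)=0$ outside $N$, and for $w\in N$ put
$$\nu(w)=\max\{f(u)+k:\ u\in F,\ u+k\le w\text{ on }Z(w)\}.$$
This is finite because $\mathbf 1\in Z(w)$, and positive because $w\in N$. By condition 3, $\nu$ extends $f$.

We claim that for $t,w\in N$, if $t+c\le w$ on $Z(w)$, then $\nu(t)+c\le\nu(w)$. It suffices to show $Z(w)\subseteq Z(t)$, which we do along the computation of $Z(t)$.

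- Some $v\in P$ satisfies $v\le t$, hence $v\le w$ on $Z(w)$. By (Z), $Z(w)\subseteq\mathrm{supp}(v)\subseteq\mathrm{supp}(t)$.
- If $Z(w)\subseteq Z$ and $v\in P$ satisfies $v\le t$ on $Z$, then $v\le w$ on $Z(w)$. By (Z), $Z(w)\subseteq Z\cap\mathrm{supp}(v)$.

We can now check Definition 6. The inequality $\nu(t)<\nu(s(t))$ is clear for $t\notin N$, and otherwise follows from the claim with $c=1$.

If $\nu(v)>0$, then $w=\mathrm{imax}(u,v)$ is in $N$ because $v\sqsubseteq w$. Both $u$ and $v$ are at most $w$ on $\mathrm{supp}(w)$, so $\nu(u),\nu(v)\le\nu(w)$. Finally, in the cumulative case $N$ is closed upwards, and the claim gives monotonicity. ∎

**Theorem 21 (Finite reduction).** Let the finite set $F$ contain $0$, $1$ and the levels of a statement $\varphi$, and let $K=\max_{u\in F}u(\mathbf 1)$. With the classical axioms, $\varphi$ is provable in $\mathrm{CC}(\mathbb L)$ if and only if $\varphi^f$ is provable in $\mathrm{CC}^\infty$ for every admissible
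$$f:F\to\{0,\dots,(K+1)|F|\}.$$

*Proof.* The direct implication follows from Proposition 20 and Theorem 18.

For the converse, work in $\mathrm{ZR}(\mathbb L)$. Let $G=\{u+k:u\in F,\ k\le K\}$, and let $f$ be the restriction of $\iota_G$ to $F$. Its values are at most $|G|\le(K+1)|F|$.

The first half of the proof of Proposition 20 applies to the $W_u$, ordered by inclusion. It gives conditions 1 and 2 for $f$. Under the hypothesis of condition 3, it gives
$$W_u\in W_{u+1}\in\dots\in W_{u+k}\subseteq W_w.$$
Since $k\le K$, all these ranks are counted by $\iota_G$, so $f(u)+k\le f(w)$. Thus $f$ is admissible, and we conclude as in the implication (3)⇒(2) of Theorem 18. ∎

### 6.2 Back translation and uniform proofs

Admissibility depends only on the functions in $F$, and not on the other members of $\mathbb L$. This answers the first opening question.

**Corollary 22 (Back translation).** With the classical axioms, a statement with levels in $\mathcal L$ that is provable in $\mathrm{CC}(\overline{\mathcal L})$ is provable in $\mathrm{CC}(\mathcal L)$, both being cumulative or both not. If each of its levels is $0$ or everywhere positive, cumulativity can be eliminated as well.

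*Proof.* In each case the admissible maps are the same. ∎

When the levels of a statement are independent, unrelated proofs of its instances can be merged into one.

**Corollary 23 (Uniformity).** Suppose that each level of a statement $\varphi$ is $0$ or of the form $x+k$, and that no variable occurs in two distinct levels. With the classical axioms, if $\varphi$ is provable at every valuation, it is provable in $\mathrm{CC}(\mathcal L)$.

*Proof.* An admissible $f$ satisfies $f(x+k)\ge k$, so it agrees with a valuation on the levels of $\varphi$. ∎

The remaining results assert unprovability, so they need $\mathrm{ZR}(\mathbb N)$ to be consistent. Without $\varepsilon$, it has the model $V_{\omega^2}$ with $W_k=V_{\omega\cdot k}$ for $k>0$. With $\varepsilon$, we assume its consistency, which follows from the existence of infinitely many inaccessible cardinals.

The theory $\mathrm{ZR}(\mathbb N)$ proves $(i\lesssim j)^\in$ for $i\le j$ and refutes it otherwise. Hence Theorem 21 decides the provability of all Boolean combinations of comparisons $u\lesssim v$.

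**Example 24.**

- The statement of Example 5 is unprovable. Give $1$, $s(x)$ and $s(y)$ the value $1$, and $s(\max(x,y))$ the value $2$.
- The statement "if $x$ is proper, then $s(y)\lesssim s(\mathrm{imax}(y,x))$" is provable. When $x\in P$, the region of $s(\mathrm{imax}(y,x))$ lies in $\mathrm{supp}(x)$, where the inequality holds.
- The statement "if $x$ is not proper, then $s(x)\lesssim1$" is unprovable. Give $x$, $1$ and $s(x)$ the values $0$, $1$ and $2$. So the case analysis on $x=0$ that justifies level equations is only partly available in proofs.

### 6.3 Incomplete comparisons

We model a checker by a level structure $\mathbb L$ that is a quotient of the level terms. We assume that its equality and its preorder are sound for valuations, and that
$$a\preccurlyeq s(a),\qquad1\preccurlyeq s(a),\qquad b\preccurlyeq\mathrm{imax}(a,b),\qquad1\preccurlyeq b\implies a\preccurlyeq\mathrm{imax}(a,b).$$

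**Theorem 25.** Let $\mathbb L$ be such a structure, let $u$ not be identically zero, and assume $\mathrm{ZR}(\mathbb N)$ is consistent. With the classical axioms, $u\lesssim v$ is provable in $\mathrm{CC}(\mathbb L)$ if and only if $u\preccurlyeq v$.

*Proof.* One direction is cumulativity. Suppose $u\not\preccurlyeq v$. Let $N=\{w:1\preccurlyeq w\text{ or }u\preccurlyeq w\}$, whose members are positive at $\mathbf 1$. Define
$$\nu(w)=\begin{cases}0&\text{if }w\notin N,\\ w(\mathbf 1)&\text{if }w\in N\text{ and }w\preccurlyeq v,\\ w(\mathbf 1)+v(\mathbf 1)&\text{otherwise.}\end{cases}$$
Both $N$ and $\{w:w\not\preccurlyeq v\}$ are closed upwards, and $N$ contains all successors. So $\nu$ is monotone, $\nu(0)=0$, and $\nu(w)<\nu(s(w))$.

Let $b\in N$ and $w=\mathrm{imax}(a,b)$. Then $w\in N$ and $w(\mathbf 1)=\max(a(\mathbf 1),b(\mathbf 1))$. If $w\not\preccurlyeq v$, this gives $\nu(a),\nu(b)\le\nu(w)$. If $w\preccurlyeq v$, then $b\preccurlyeq v$, so $u\not\preccurlyeq b$ and therefore $1\preccurlyeq b$. Thus $a,b\preccurlyeq w$, and monotonicity applies.

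Hence $\nu$ is a weak valuation with $\nu(u)>\nu(v)$. By Theorem 18, $u\lesssim v$ is unprovable. ∎

This answers the second opening question. Suppose that $u\le v$ is valid, with $u\neq0$, but $u\not\preccurlyeq v$. Then $u\lesssim v$ is a theorem of the cumulative $\mathrm{CC}(\mathcal L)$. If $v$ is everywhere positive, it is also a theorem of the non-cumulative one, because $v=\mathrm{imax}(v,1)=\mathrm{imax}(u,v)$. Over $\mathbb L$ it has no proof, whatever intermediate levels are used.

## 7 Conclusion

For higher-order statements and classical axioms, polymorphic provability is captured by weak valuations and by families of ranks. For the imax-successor algebra, it reduces to finitely many monomorphic statements, which can be computed with the canonical form. A polymorphic theorem of this kind can therefore be sent to a system without level variables and recovered from its images.

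We have not treated inductive types, propositions with predicates on universes, or the intuitionistic calculus, where universes need not be comparable in size. Corollary 22 also concerns sublevels as universes of the calculus, and is not by itself a conservativity theorem for a Dedukti encoding. The first of these extensions is the one needed to apply Theorem 21 to Lean's libraries.

## References

1. P. Aczel. On relating type theories and set theories. *TYPES 1998*.
2. R. Adams. Pure type systems with judgemental equality. *J. Funct. Program.* 16(2), 2006.
3. M. Bezem, T. Coquand, P. Dybjer, M. Escardó. Type theory with explicit universe polymorphism. arXiv:2212.03284.
4. F. Blanqui, R. Vaishnav. Encoding Lean's type theory in Dedukti. arXiv:2609.24604.
5. L. Bresolin, M. Mamino. Reflections on trusting Lean. arXiv:2610.30433.
6. T. Button. Level theory, part 1. *Bull. Symb. Log.* 27(4), 2021.
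7. M. Carneiro. *The type theory of Lean*. Master's thesis, Carnegie Mellon University, 2019.
8. Y. Géran. Encoding impredicative hierarchy of type universes with variables. arXiv:2310.16595.
9. Y. Géran. A canonical form for universe levels in impredicative type theory. *CSL 2026*, LIPIcs 363, 39:1–39:21.
10. K.-B. Hou (Favonia), C. Angiuli, R. Mullanix. An order-theoretic analysis of universe polymorphism. *POPL 2023*.
11. W. A. Howard. Hereditarily majorizable functionals of finite type. In *Lecture Notes in Mathematics* 344, 1973.
12. G. Lee, B. Werner. Proof-irrelevant model of CC with predicative induction and judgmental equality. *Log. Methods Comput. Sci.*, 2011. arXiv:1111.0123.
13. The Mathlib community. Documentation of `Mathlib.Logic.UnivLE`.
14. P.-A. Melliès, B. Werner. A generic normalisation proof for pure type systems. *TYPES 1996*.
15. A. Miquel. *Le calcul des constructions implicite : syntaxe et sémantique*. PhD thesis, Université Paris 7, 2001.
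16. A. Miquel, B. Werner. The not so simple proof-irrelevant model of CC. *TYPES 2002*.
17. D. Scott. Axiomatizing set theory. In *Axiomatic Set Theory II*, AMS, 1974.
18. V. Siles, H. Herbelin. Pure type system conversion is always typable. *J. Funct. Program.* 22(2), 2012.
19. B. Werner. Sets in types, types in sets. *TACS 1997*.

## A Proofs of Section 3

*Proof of Proposition 10.* A *graph* $G$ is a type $A:\mathrm{Type}_w$ with a well-founded relation $\lhd$. By Proposition 9(2), we may also use carriers built by subsets, products and $\mathcal P$.

A *set* is a graph with a vertex. Two sets are equal if a bisimulation relates their vertices. The members of $(G,a)$ are the sets equal to some $(G,b)$ with $b\lhd a$. Quantification over sets stays in $\mathrm{Prop}$, since $\mathrm{imax}(u,0)=0$.

Equality is an equivalence and membership respects it. If two sets have the same members, adding the pair of their vertices to bisimilarity gives a bisimulation. So extensionality holds.

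Define a graph $\mathcal P(G)$ on $\mathcal P(A)$ by taking as predecessors of $q$ the predicates $\{b:b\lhd a\}$ with $a\in q$. It is well-founded by $\lhd$-induction, and $a\mapsto\{b:b\lhd a\}$ is a bisimulation. So the members of $(\mathcal P(G),q)$ are exactly the $(G,a)$ with $a\in q$.

Thus every collection of sets represented in $G$ is represented in $\mathcal P(G)$. One application gives separation, and two give power sets. By Section 2.2, the ranks are then well-ordered and the power set of a rank is a rank.

We keep only the sets that belong to a rank. This class is transitive, is closed under subsets and contains all ranks. Each rank has a history that is a subset of it, so the notion of rank is unchanged. Choosing least representatives injects any set into the carrier of its graph, which gives a well-order by (C2) and separation. So the class satisfies $\mathrm{ZR}$.

Finally, let $A:\mathrm{Type}_w$. Let $G$ be the disjoint union of all graphs on $A$, with carrier included in $\mathcal P(A\times A)\times A$. If a rank injects into $A$, transporting its membership relation shows that all its members are represented in $G$. All its subsets are then represented in $\mathcal P(G)$.

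Hence the ranks that inject into $A$ form a set $h$, which is an initial segment. The rank $r=\mathrm{pot}(h)$ exists, and it injects into $A'=\mathcal P(\mathcal P(A\times A)\times A)$. We have $r\notin h$, since otherwise $r\in r$. By comparability, $A\hookrightarrow r$. ∎

## B Proofs of Section 4

*Definition 13 is well-founded.* The *height* of a value is the lexicographically least $(k,m)$ such that the value lies in some $D_k^m(r)$. A value of height $(k,0)$ is $\bullet$ or an atom. So the components of a value have smaller height than the value.

For a set $S$ of values, let $h(S)$ be the initial segment generated by the heights of its members. These segments are well-ordered by inclusion.

Let $S$ be $k$-tight and not $k$-small, and let $j$ be least with $S\subseteq D_j$. Then $j>k$, and $S\subseteq D_j^m(r)$ for some $m$ and $r$. All heights in $S$ are at most $(j,m)$, and some height is at least $(j,0)$. So $S$ has a member of greatest height. Therefore $h(T)$ and $h(S\cdot T)$ are smaller than $h(S)$ for all $T\subseteq\mathrm{dom}\,S$. The definition is thus a recursion on $h(S)$, for all $k$ at once. ∎

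*Proof of Lemma 14.* That $k$-bounded implies $j$-bounded for $j\ge k$ is immediate from the definition.

For subsets, we use induction on $h(S)$, for all $k$ at once. Let $S$ be $k$-bounded, and let $S'\subseteq S$ not be $k$-small. Then $S$ is not $k$-small and $S'$ is $k$-tight. For $j\ge k$ and a $j$-bounded $T\subseteq\mathrm{dom}\,S'$, we have $S'\cdot T\subseteq S\cdot T$. The induction hypothesis applies to $S\cdot T$.

The characterization follows, because $S\cdot T=S\cdot(T\cap\mathrm{dom}\,S)$, and $S\cdot T$ is $k$-small when $S$ is.

For unions, we use induction on $h(S\cup S')$. The union is $k$-tight. If it is not $k$-small, the induction hypothesis applies to $(S\cup S')\cdot T=S\cdot T\cup S'\cdot T$. ∎

*Proof of Proposition 15.* We use induction on the derivation.

**Variables, sorts, cumulativity and conversion.** Variables are handled by the definition of environments. The set $U_k$ is $(k+1)$-small and consists of tame values, so $\mathrm{ty}(U_k)\in U_{k+1}$. A constant map with a tame value is good. Cumulativity holds since $U_k\subseteq U_{k+1}$, and conversion follows from the induction hypothesis.

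**Application.** Typing follows from $\mathrm{app}(\mathrm{lam}(f),a)=f(a)$ and substitution. For a set $\mathcal E$ of environments,
$$[\![M\,N]\!]\mathcal E\subseteq\{\bullet\}\cup\big([\![M]\!]\mathcal E\cdot[\![N]\!]\mathcal E\big),$$
so Lemma 14 gives goodness.

In the next three cases, the premises give $A:\mathrm{Type}_i$ and $B:\mathrm{Type}_j$. We write $[\![A]\!]\rho=\mathrm{ty}(X_\rho)$ and $[\![B]\!](\rho,a)=\mathrm{ty}(Y_{\rho,a})$. We write $Q_\rho$ for the set of tame $\mathrm{lam}(f)$ with $f\in\prod_aY_{\rho,a}$.

**Typing of a product.** If $j=0$, every such $\mathrm{lam}(f)$ is $\bullet$, so $\mathrm{ty}(Q_\rho)\in U_0$.

Otherwise let $m=\max(i,j)$. The set $\{\rho\}\times X_\rho$ is $m$-bounded. Its image under $[\![B]\!]$ is $m$-bounded and lies in $D_m$, so it is $m$-small. Hence $Y=\bigcup_aY_{\rho,a}$ is $m$-small. Every $\mathrm{lam}(f)$, tame or not, lies in $(\{\bullet\}\cup X_\rho\cup Y)^+$. So $\mathrm{ty}(Q_\rho)\in U_m$.

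**Goodness of a product.** Let $\mathcal E$ be $k$-bounded. Its image contains no value $\mathrm{fn}(f)$, so we only need to check tightness. Fix $l\ge k$. Let $\mathcal E'$ consist of the $\rho\in\mathcal E$ for which $Q_\rho$ is $l$-small and contains some $\mathrm{fn}(f)$. For such $\rho$, the set $X_\rho=\mathrm{dom}\,f$ is $l$-small.

Each $Y_{\rho,a}$ is then $l$-small too. Indeed, for $y\in Y_{\rho,a}$ other than $\bullet$, let $f'$ be $f$ with its result at $a$ changed to $y$. Then
$$\{\mathrm{fn}(f')\}\cdot T\subseteq(\{\mathrm{fn}(f)\}\cdot T)\cup\{y\},$$
so $\mathrm{fn}(f')$ is tame and belongs to $Q_\rho$. Thus $y$ is a component of a member of $Q_\rho$.

Since $[\![A]\!]\mathcal E\cap D_l$ is $l$-small, so is $X=\bigcup_{\rho\in\mathcal E'}X_\rho$. Hence $\mathcal E''=\{(\rho,a):\rho\in\mathcal E',\ a\in X_\rho\}$ is $l$-bounded. Its image under $[\![B]\!]$ is $l$-bounded and lies in $D_l$, so the union $Y$ of the corresponding $Y_{\rho,a}$ is $l$-small. Every $\mathrm{ty}(Q_\rho)\in D_l$ with $\rho\in\mathcal E$ now lies in the $l$-small set $(\{\bullet\}\cup X\cup Y)^{++}$.

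**Abstraction.** Let $f_\rho(a)=[\![M]\!](\rho,a)$. By the typing of products, $\mathrm{lam}(f_\rho)$ is a value. Let $\mathcal E$ be $k$-bounded, let $S=\{\mathrm{lam}(f_\rho):\rho\in\mathcal E\}$, and fix $l\ge k$.

If $T$ is $l$-bounded, then $S\cdot T$ is included in the image under $[\![M]\!]$ of the $l$-bounded set $\{(\rho,a):\rho\in\mathcal E,\ a\in T\cap X_\rho\}$. So $S\cdot T$ is $l$-bounded.

For tightness, let $\mathcal E'$ consist of the $\rho\in\mathcal E$ with $\mathrm{lam}(f_\rho)\in D_l\setminus\{\bullet\}$. As above, $X=\bigcup_{\rho\in\mathcal E'}X_\rho$ is $l$-small. The results of these $f_\rho$ lie in $Y=(S\cdot X)\cap D_l$, which is $l$-small. Hence $S\cap D_l\subseteq(\{\bullet\}\cup X\cup Y)^+$.

The abstraction is therefore good. Taking $\mathcal E=\{\rho\}$ and $k=1$ shows that $\mathrm{lam}(f_\rho)$ is tame, so it belongs to $Q_\rho$.

**Equality.** Typing and goodness depend only on the map $\rho\mapsto[\![M]\!]\rho$, so the equivalence rules are immediate. Each congruence rule is treated like the corresponding typing rule. For $\beta$, the abstraction and application cases apply to the redex, whose value is $[\![M]\!](\rho,[\![N]\!]\rho)=[\![M[N/x]]\!]\rho$. ∎
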